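# Semilocal Convergence of the Over-Relaxed *S*-iteration Process of Newton–Kantorovich Type and the Geometry of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Sahu, Yao, Singh and Kumar proved a semilocal convergence theorem for the Newton-type S-iteration process with parameters in $]0,1[$. We show that its convergence criterion and majorant estimates remain valid for explicit parameters larger than 1, depending on the majorant and the step, provided that the norm has a property which we call balancedness. Hilbert spaces and real $L^p$ spaces, $1<p<\infty$, have this property, and we prove that it is necessary for the estimates. The resulting error bounds are attained and are smaller than those of Newton's method at equal cost. In Hilbert spaces, for a Lipschitz derivative and under Kantorovich's condition $h\le 1/2$, all parameters in $[0,1.509]$ are allowed. At $h=1/2$, the parameter $3/2$ gives a worst-case error of order $8^{-n}$ after $n$ cycles, against $4^{-n}$ for $2n$ Newton steps.

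**Keywords** Newton's method · S-iteration process · Over-relaxation · Majorant principle · Geometry of Banach spaces

**Mathematics Subject Classification** 65J15 · 47J25 · 46B20

## 1 Introduction

Integral equations, boundary value problems and optimality conditions all lead to nonlinear equations in Banach spaces. Kantorovich's theorem [1] guarantees both the existence of a solution and the convergence of Newton's method by comparison with a scalar equation. More general scalar majorants were used by Wang [2], Ferreira and Svaiter [3], and Ezquerro, González and Hernández [4]. For refinements based on center conditions and restricted domains, see [5].

In [6], Sahu, Yao, Singh and Kumar combined Newton's method with the S-iteration process originating in [7]. A cycle of their method consists of a Newton step multiplied by a parameter $\alpha_n$, followed by a full Newton step. Their main result [6, Theorem 4.2] gives convergence and majorant estimates for $\alpha_n\in]0,1[$. A cycle costs as much as two Newton steps, and in this range the error bound is larger than the bound for two Newton steps. A gain requires $\alpha_n>1$.

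Lengthened steps are a known remedy for the slow convergence of Newton's method at singular solutions; see Kelley and Suresh [8] and Griewank [9]. Those results are local and make assumptions on the structure of the singularity. The one-step relaxed method is studied in [10]. The closest semilocal result known to us is the theorem of Ferreira and Svaiter on inexact steps [11, Theorem 2.1]. It holds in every Banach space and, for a Lipschitz derivative with Kantorovich parameter $h<1/2$, it allows
$$|\alpha_n-1|\le \frac{1-\sqrt{2h}}{1+\sqrt{2h}}.$$
This range is wide for small $h$. It shrinks to a point as $h\to1/2$, which is where Newton's method is slow.

The purpose of this paper is to extend [6, Theorem 4.2] to parameters larger than 1 with no loss in the convergence criterion, and to determine the spaces in which this can be done. Theorem 4.1 contains [6, Theorem 4.2] and extends it beyond $\alpha_n=1$ in balanced spaces. Theorem 4.2 shows that the estimates cannot be so extended in any other space. Theorem 5.1 gives a much larger range for Lipschitz derivatives in Hilbert spaces.

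Sections 2 and 3 contain the hypotheses and auxiliary results. The main theorem and its converse are proved in Sect. 4, and Hilbert spaces are treated in Sect. 5. Section 6 gives examples, including one in which a single over-relaxed step makes the process break down.

## 2 Newton Methods

Let $X\neq\{0\}$ and $Y$ be real Banach spaces, $D\subset X$ open and convex, and $F:D\to Y$ continuously Fréchet differentiable. We consider the equation
$$F(x)=0. \tag{1}$$
Let $x_0\in D$ be such that $F'_{x_0}$ has a bounded inverse, and put $G=F'^{-1}_{x_0}F$. Closed and open balls are denoted by $B_r[x]$ and $B_r(x)$.

A *majorant* is a function $f\in C^1([0,R[)$ such that $f(0)>0$, $f'(0)=-1$, $f'$ is convex and strictly increasing, and $f$ has a zero. Its smallest zero $t^*$ may be a double zero. We write $f''$ for the right derivative of $f'$. Following [3], we assume:

**(H1)** $\|G(x_0)\|\le f(0)$ and $B_{t^*}[x_0]\subset D$;

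**(H2)** $\|G'_y-G'_x\|\le f'(t+\|y-x\|)-f'(t)$ whenever $x,y\in D$, $\|x-x_0\|\le t$ and $t+\|y-x\|<R$.

**Algorithm 2.1** Given numbers $\alpha_n\ge0$, define
$$y_n=x_n-F'^{-1}_{x_n}F(x_n),\quad z_n=x_n+\alpha_n(y_n-x_n),\quad x_{n+1}=z_n-F'^{-1}_{z_n}F(z_n). \tag{2}$$

With $\nu(t)=t-f(t)/f'(t)$, the corresponding scalar process is
$$t_0=0,\qquad s_n=t_n+\alpha_n(\nu(t_n)-t_n),\qquad t_{n+1}=\nu(s_n). \tag{3}$$

The hypotheses of [6, Theorem 4.2] imply (H1) and (H2). To see this, let $g$ be the scalar function used there, translated so that its initial point is 0. For some $m\ge3$ it is assumed that

- $\|F'^{-1}_{x_0}\|\le 1/|g'(0)|$ and $\|G(x_0)\|\le g(0)/|g'(0)|$;
- $\|F^{(j)}_{x_0}\|\le g^{(j)}(0)$ for $2\le j<m$, and $\|F^{(m)}_x\|\le g^{(m)}(t)$ for $\|x-x_0\|\le t$.

These higher derivatives of $g$ are assumed positive. By Taylor's formula, $g''$ is positive and increasing, and $\|F''_x\|\le g''(t)$ for $\|x-x_0\|\le t$. Hence (H2) holds with $f=g/|g'(0)|$. The existence of $t^*$ and the inclusion in (H1) are also assumed in [6].

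## 3 Preliminaries

By strict convexity, $f>0$, $f'<0$ and $t<\nu(t)<t^*$ on $[0,t^*[$. Integration by parts gives
$$\int_t^s f''(\tau)(\nu(s)-\tau)\,d\tau=|f'(t)|\,(\nu(s)-\nu(t)),\qquad 0\le t\le s<t^*. \tag{4}$$
In particular, $\nu$ is strictly increasing. We denote the linearization of $G$ at $x$ by $A_x(\xi)=G(x)+G'_x(\xi-x)$.

**Lemma 3.1** *Assume (H1) and (H2). Let $\|x-x_0\|\le t\le s<t^*$, $\|d\|\le1$ and $z=x+(s-t)d$. Then $G'_x$ is invertible,*
$$\|G'^{-1}_x\|\le 1/|f'(t)|,\qquad \|G(z)-A_x(z)\|\le f(s)-f(t)-f'(t)(s-t), \tag{5}$$
*and, for every $\xi\in X$,*
$$\|A_z(\xi)-A_x(\xi)\|\le\int_t^s f''(\tau)\,\|\xi-z+(s-\tau)d\|\,d\tau. \tag{6}$$

*Proof* The estimates (5) are standard [3]. The first follows from $\|G'_x-I\|\le1+f'(t)<1$, and the second by integrating (H2) along $[x,z]$.

For (6), let $t\le\tau<\tau'\le s$, $v=x+(\tau-t)d$ and $v'=x+(\tau'-t)d$. Then
$$A_{v'}(\xi)-A_v(\xi)=G(v')-A_v(v')+(G'_{v'}-G'_v)(\xi-v').$$
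By (H2), the norm of this vector is at most $(f'(\tau')-f'(\tau))(\tau'-\tau+\|\xi-v'\|)$. Sum over a partition of $[t,s]$ and let the mesh tend to zero. □

**Lemma 3.2** *Let $f$ be a majorant. Put $\phi(\sigma)=f(\sigma)-f(0)+\sigma$ for $0\le\sigma<R$, and $\phi(\sigma)=0$ for $\sigma<0$. Let $a,q\in X$ and $\ell\in X^*$ satisfy $\|a\|=\|\ell\|=\ell(a)=1$ and $\|q\|\le1$. Then*
$$F(x)=x-f(0)a-\phi(\ell(x))\,q,\qquad x\in B_R(0), \tag{7}$$
*satisfies (H1) and (H2) with $x_0=0$.*

*Proof* We have $F'_0=I$, so (H1) is clear. Moreover, $\|F'_y-F'_x\|\le|\phi'(\ell(y))-\phi'(\ell(x))|$. The two arguments differ by at most $\|y-x\|$ and do not exceed $t+\|y-x\|$. Since $\phi'$ is convex and nondecreasing, (H2) follows. □

**Definition 3.1** Let $\kappa\ge1$. The space $X$ is *$\kappa$-balanced* if there is $p\ge1$ such that, for all unit vectors $a,b$, the function
$$\Psi(\lambda)=\frac{1-\|(1-\lambda)b+\lambda a\|^p}{\lambda(1-\lambda)}$$
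satisfies $\Psi(\lambda)\le\kappa\Psi(\lambda')$ for all $\lambda,\lambda'\in]0,1[$. It is *balanced* if it is $\kappa$-balanced for some $\kappa$.

Thus the depth of every chord below the unit sphere is comparable to a parabola. This condition is in the spirit of Benoist's quasisymmetric convexity [12] and of the approximate symmetry of Bregman distances [13].

**Lemma 3.3** *Hilbert spaces are 1-balanced. Closed subspaces of real $L^p$ spaces are $\kappa$-balanced, with $\kappa=8/(p-1)$ for $1<p<2$ and $\kappa=4p(p-1)$ for $2\le p<\infty$.*

*Proof* In a Hilbert space, the exponent $p=2$ gives $\Psi\equiv\|a-b\|^2$.

For real numbers $a\ne b$, put $c=b/(b-a)$. Then
$$\frac{(1-\lambda)|b|^p+\lambda|a|^p-|(1-\lambda)b+\lambda a|^p}{\lambda(1-\lambda)}=p(p-1)|a-b|^p\int_0^1T_\lambda(\sigma)|\sigma-c|^{p-2}d\sigma,$$
where $T_\lambda(\sigma)=\min\{\sigma/\lambda,(1-\sigma)/(1-\lambda)\}$ lies between $\min\{\sigma,1-\sigma\}$ and 1. For unit vectors of $L^p$, the integral of the left side over the measure space is $\Psi(\lambda)$. By symmetry we may take $c\le1/2$, and it suffices to show that
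$$\int_0^1w\,d\sigma\le\kappa\int_0^1\min\{\sigma,1-\sigma\}\,w\,d\sigma,\qquad w(\sigma)=\Big(\frac{|\sigma-c|}{1-c}\Big)^{p-2}.$$

If $p\ge2$, then $w\le1$, and $w(\sigma)\ge(2\sigma-1)^{p-2}$ on $[1/2,1]$. So the left integral is at most 1, and the right integral is at least $1/(4p(p-1))$.

If $p<2$, then $w\ge1$, so the right integral is at least $1/4$. Also $w(\sigma)\le|\sigma-\max\{c,0\}|^{p-2}$, so the left integral is at most $2/(p-1)$. □

The plane with the $\ell^1$ norm is not balanced. Indeed, for $a=(0,1)$ and $b=(1-\varepsilon,-\varepsilon)$ we have $\Psi(0+)=2p$ and $\Psi(1/2)\le4p\varepsilon$. Hence $L^1[0,1]$ and $C[0,1]$, which contain this plane isometrically, are not balanced either.

## 4 Semilocal Convergence Analysis

**Definition 4.1** Let $t\in[0,t^*[$, $u=\nu(t)$ and $s=t+\alpha(u-t)$. Every $\alpha\in[0,1]$ is called *admissible at $t$*. If $X$ is $\kappa$-balanced, a number $\alpha>1$ is also called admissible at $t$ when $s<t^*$ and, with $t^+=\nu(s)$,
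$$\kappa\,|f'(t)|\,\frac{s-u}{t^+-u}\le\int_t^sf''(\tau)\frac{s-\tau}{t^+-\tau}\,d\tau. \tag{8}$$

This condition involves only $f$ and $\kappa$, and it always holds for some $\alpha>1$.

**Lemma 4.1** *Let $X$ be $\kappa$-balanced, $t\in[0,t^*[$, $u=\nu(t)$ and $v=\nu(u)$. Every $\alpha$ with*
$$0\le\alpha\le\bar\alpha(t):=1+\frac{f(u)\,(v-u)}{\kappa\,f(t)\,(v-t)} \tag{9}$$
*is admissible at $t$.*

*Proof* Let $1<\alpha\le\bar\alpha(t)$. Then $s-u=(\alpha-1)(u-t)<v-u$, so $u<s<t^*$ and $t^+>v$. The left side of (8) equals
$$\frac{\kappa(\alpha-1)f(t)}{t^+-u}\le\frac{f(u)}{t^+-u}\cdot\frac{v-u}{v-t}\le\frac{f(u)}{t^+-t}.$$
Since $f(u)=\int_t^uf''(\tau)(u-\tau)\,d\tau$, the last quantity does not exceed the right side of (8). □

For $\alpha_n>1$, the residual $\|G(z_n)\|$ may exceed $f(s_n)$, so the usual induction is not available. We therefore estimate a whole cycle at once.

**Lemma 4.2** *Assume (H1) and (H2). Let $\|x-x_0\|\le t<t^*$ and $\|G(x)\|\le f(t)$, and let $\alpha$ be admissible at $t$. Put $u=\nu(t)$, $s=t+\alpha(u-t)$ and $t^+=\nu(s)$. Then the points $y,z,x^+$ obtained from $x$ by one cycle of (2) are well defined, and*
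$$\|z-x\|\le s-t,\qquad\|x^+-z\|\le t^+-s,\qquad\|G(x^+)\|\le f(t^+).$$

*Proof* By (5), $y-x=(u-t)d$ with $\|d\|\le1$. Hence $z=x+(s-t)d$ and $\|z-x_0\|\le s<t^*$, so $x^+$ is defined. Since $A_z(x^+)=0$, the third estimate follows from the second and (5). It remains to prove the second, and we may assume $d\neq0$.

Put $\rho=t^+-s$, $a=d/\|d\|$ and
$$\Phi(w)=|f'(t)|\,\|w+(s-u)a\|-\int_t^sf''(\tau)\|w+(s-\tau)a\|\,d\tau,\qquad w\in X.$$
We have $A_x(x^+)=G'_x(x^+-y)$, so $\|A_x(x^+)\|\ge|f'(t)|\,\|x^+-y\|$. Applying (6) with $\xi=x^+$, we obtain
$$\Phi\big((x^+-z)/\|d\|\big)\le0.$$
It therefore suffices to show that $\Phi(w)\le0$ implies $\|w\|\le\rho$. Note that $\Phi(\rho a)=0$ by (4).

*Case I: $\alpha\le1$.* Here $s\le u$. If $\Phi(w)\le0$, the triangle inequality gives
$$|f'(t)|(\|w\|+s-u)\le\int_t^sf''(\tau)(\|w\|+s-\tau)\,d\tau.$$
Subtracting (4), we get $|f'(s)|(\|w\|-\rho)\le0$.

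*Case II: $\alpha>1$.* We first show that $\Phi(\rho b)\ge0$ for every unit vector $b$. Put
$$m(\lambda)=(1-\lambda)b+\lambda a,\qquad\lambda_\tau=\frac{s-\tau}{t^+-\tau},\qquad d\mu=\frac{f''(\tau)(t^+-\tau)}{|f'(t)|(t^+-u)}\,d\tau .$$
By (4), $\mu$ is a probability measure on $[t,s]$. Since $\rho b+(s-\tau)a=(t^+-\tau)m(\lambda_\tau)$,
$$\Phi(\rho b)=|f'(t)|(t^+-u)\Big(\|m(\lambda_u)\|-\int\|m(\lambda_\tau)\|\,d\mu\Big). \tag{10}$$
Condition (8) says precisely that $\int\lambda_\tau(1-\lambda_\tau)\,d\mu\ge\kappa\lambda_u(1-\lambda_u)$. By Definition 3.1,
$$\int\big(1-\|m(\lambda_\tau)\|^p\big)d\mu\ge\frac{\Psi(\lambda_u)}{\kappa}\int\lambda_\tau(1-\lambda_\tau)\,d\mu\ge1-\|m(\lambda_u)\|^p.$$
Jensen's inequality now shows that (10) is nonnegative.

The integral in the definition of $\Phi$ is Lipschitz in $w$ with constant $f'(s)-f'(t)<|f'(t)|$. Hence $\Phi$ is strictly increasing along each ray issuing from $w_0=-(s-u)a$. If $s-u>\rho$, then $-\rho a$ would lie strictly between $w_0$ and $\rho a$, giving $\Phi(-\rho a)<\Phi(\rho a)=0$. This is impossible, so $\|w_0\|\le\rho$.

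Finally, if $\|w\|>\rho$, the segment $[w_0,w[$ meets the sphere of radius $\rho$, on which $\Phi\ge0$. Therefore $\Phi(w)>0$. □

We can now prove the main result.

**Theorem 4.1** *Assume (H1) and (H2), and let $\alpha_n$ be admissible at $t_n$ for every $n$. In particular, one may take $\alpha_n\in[0,1]$ in any Banach space, and $\alpha_n\in[0,\bar\alpha(t_n)]$ in a $\kappa$-balanced space. Then:*

(a) *The sequences (2) are well defined and remain in $B_{t^*}[x_0]$, and*
$$\|z_n-x_n\|\le s_n-t_n,\qquad\|x_{n+1}-z_n\|\le t_{n+1}-s_n, \tag{11}$$
$$\|G(x_n)\|\le f(t_n),\qquad\|G'^{-1}_{x_n}\|\le1/|f'(t_n)|,\qquad\|G'^{-1}_{z_n}\|\le1/|f'(s_n)|.$$

(b) *The sequence $\{x_n\}$ converges to a solution $x^*\in B_{t^*}[x_0]$ of (1), and*
$$\|x^*-x_n\|\le t^*-t_n\to0.$$

(c) *The solution is unique in $B_{t^*}[x_0]$. If $t^*<\bar t\le R$ and $f<0$ on $]t^*,\bar t[$, it is unique in $B_{\bar t}(x_0)\cap D$.*

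(d) *There is an operator on $X$ satisfying (H1) and (H2) that attains the bound in (b) for all $n$. If all $\alpha_n>1$, then for $n\ge1$ this bound is strictly smaller than $t^*-\nu^{2n}(0)$, the worst-case error of $2n$ Newton steps. If all $\alpha_n<1$, it is strictly larger.*

*Proof* (a) This follows by induction from Lemmas 3.1 and 4.2.

(b) We have $t_n<\nu(t_n)\le t_{n+1}<t^*$ and $\nu(t_n)-t_n\ge f(t_n)$. Hence $t_n\to t^*$. By (11), $\{x_n\}$ is a Cauchy sequence and its limit satisfies the stated bound. Also $\|G(x^*)\|\le\lim f(t_n)=0$.

(c) We use the classical argument. Put $T(x)=x-G(x)$ and $\varphi(t)=t+f(t)$. By (H2), $\|T'_x\|\le\varphi'(\|x-x_0\|)$. Let $y^*$ be a solution in one of the stated sets, and let $\sigma=\|y^*-x_0\|$. Then
$$\sigma\le\|T(y^*)-T(x_0)\|+\|G(x_0)\|\le\sigma+f(\sigma).$$
Thus $f(\sigma)\ge0$, which forces $\sigma\le t^*$. Integration along segments gives, by induction,
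$$\|T^k(x_0)-x_0\|\le\varphi^k(0),\qquad\|y^*-T^k(x_0)\|\le t^*-\varphi^k(0).$$
As $\varphi^k(0)\to t^*$, every such solution equals $\lim T^k(x_0)$.

(d) For the operator (7) with $q=a$, we have $x_n=t_na$ and $x^*=t^*a$. The choice $\alpha_n\equiv1$ gives $2n$ Newton steps in $n$ cycles. The two comparisons follow by induction, because $\nu$ is strictly increasing. □

**Remark 4.1** Under the hypotheses of [6], the bounds on $F(x_n)$ and on the higher derivatives listed in [6, Theorem 4.2(a)] follow from (11) by Taylor's formula. Thus all conclusions of that theorem hold for all admissible parameters. The passage to (H1) and (H2) for $\alpha_n\le1$ is in line with [3]; the new part is the range $\alpha_n>1$.

On a possibly larger ball, the range of parameters can be made independent of $n$.

**Corollary 4.1** *Assume (H1) and (H2), and let $X$ be $\kappa$-balanced. Suppose that $f''(0)>0$, that $f'(s^*)=0$ for some $s^*<R$, and that $B_{s^*}[x_0]\subset D$. Put $Q=f''(s^*)/f''(0)$. Then (2) converges to $x^*$ whenever*
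$$0\le\alpha_n\le1+\frac1{20\kappa Q^2}\quad\text{for all }n.$$
*If $t^*<s^*$, the convergence is quadratic.*

*Proof* The function $\tilde f=f-f(s^*)\ge f$ is a majorant with smallest zero $s^*$, and it satisfies (H1) and (H2). Form $u$ and $v$ from $t<s^*$ by means of $\tilde f$.

Since $|f'|$ is concave on $[t,s^*]$, we have $\tilde f(t)\ge|f'(t)|(s^*-t)/2$, that is, $u-t\ge(s^*-t)/2$. Moreover,
$$\tilde f(u)\ge \tfrac12f''(0)(u-t)^2,\qquad\tilde f(t)\le \tfrac12f''(s^*)(s^*-t)^2.$$
Hence $r:=\tilde f(u)/\tilde f(t)\ge1/(4Q)$. Also $v-u\ge r(u-t)$, because $|f'(u)|\le|f'(t)|$. Therefore
$$\kappa(\bar\alpha(t)-1)\ge\frac{r^2}{1+r}\ge\frac1{20Q^2}.$$
Theorem 4.1 for $\tilde f$ gives convergence, and part (c) for $f$ identifies the limit.

If $t^*<s^*$, then $G'_{x^*}$ is invertible and $G'$ is Lipschitz near $x^*$. Hence $\|z_n-x^*\|=O(\|x_n-x^*\|)$ and $\|x_{n+1}-x^*\|=O(\|z_n-x^*\|^2)$. □

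The geometric assumption is necessary, even for one majorant and one cycle.

**Theorem 4.2** *Let $f$ be a majorant, and let $\alpha_0>1$ satisfy $s_0<t^*$. Suppose that $\|x_1-z_0\|\le t_1-s_0$ for every operator on $X$ satisfying (H1) and (H2). Then $X$ is balanced.*

*Proof* Put $\rho=t_1-s_0$, $\theta=s_0-f(0)>0$ and $\zeta=1+f'(s_0)\in]0,1[$. With $\phi$ as in Lemma 3.2, we have $\phi'(s_0)=\zeta$ and $\phi(s_0)=\theta+(1-\zeta)\rho$.

*Step I: an inequality for the norm.* Let $\|a\|=\|\ell\|=\ell(a)=1$. We claim that
$$\|w+\theta a\|\ge\phi(s_0)+\zeta\ell(w)\qquad\text{whenever }\|w\|=\rho. \tag{12}$$
Otherwise, by continuity, the strict reverse inequality holds for some $w$ with $\|w\|>\rho$. Then
$$q=\frac{w+\theta a}{\phi(s_0)+\zeta\ell(w)}$$
has norm less than 1. For the operator (7) we have $z_0=s_0a$ and
$$A_{z_0}(z_0+w)=w+\theta a-(\phi(s_0)+\zeta\ell(w))q=0.$$
Hence $x_1-z_0=w$, contrary to the hypothesis. This proves (12).

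*Step II: a doubling property.* Put $E(w)=\|w\|-\ell(w)$ and $\beta=\theta/\rho$. By homogeneity, (12) becomes
$$E(w+\beta\|w\|a)\ge(1-\zeta)E(w),\qquad w\in X.$$
The function $\sigma\mapsto E(w+\sigma a)$ is nonincreasing. If $\ell(w)\ge1/4$, then $\|w+\sigma a\|\ge1/4$ for all $\sigma\ge0$. So $k=\lceil4/\beta\rceil$ applications of the last inequality shift $w$ by at least 1 in the direction $a$. With $C=(1-\zeta)^{-k}$ we get
$$E(w)\le C\,E(w+\sigma a)\qquad\text{if }\ell(w)\ge1/4\text{ and }0\le\sigma\le1. \tag{13}$$

*Step III: chords.* Let $b,c$ be unit vectors. Put $m(\lambda)=(1-\lambda)b+\lambda c$, $\Delta(\lambda)=1-\|m(\lambda)\|$ and $\delta=\Delta(1/2)$. The function $\Delta$ is concave on $\mathbb R$ and vanishes at 0 and 1. We claim that
$$\Delta(\lambda)\le K\delta\lambda\quad\text{on }[0,1],\qquad K=8C+2.$$
If $\delta\ge1/4$, this follows from $\Delta(\lambda)\le2\lambda$.

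Let $\delta<1/4$. Take $a=m(1/2)/(1-\delta)$ and a norming functional $\ell$ for $a$. Since $\ell(b)+\ell(c)=2-2\delta$, we have $1-2\delta\le\ell(b)\le1$. The vector $w=m(-1/2)=2b-(1-\delta)a$ thus satisfies $1/4\le\ell(w)\le1+\delta$. By (13), $E(w)\le CE(2b)\le4C\delta$. Hence $-\Delta(-1/2)=\|w\|-1\le(4C+1)\delta$, and concavity gives the claim.

By the symmetry between $b$ and $c$, and again by concavity,
$$2\delta\min\{\lambda,1-\lambda\}\le\Delta(\lambda)\le K\delta\min\{\lambda,1-\lambda\}.$$
Thus $\Delta(\lambda)/(\lambda(1-\lambda))$ lies between $2\delta$ and $2K\delta$, and $X$ is $K$-balanced with $p=1$. □

## 5 Convergence Analysis in Hilbert Spaces

In this section $X$ is a Hilbert space, and $\alpha^*=1.5097\ldots$ is the positive root of $\alpha^3+2\alpha^2=8$.

Fix a unit vector $a$ and $\zeta\in[0,1[$. For $w\in X$, put
$$r_1=\|w\|,\quad r_2=\|w-\zeta a\|,\quad d=\|w-\zeta a/2\|,\qquad H(w)=\begin{cases}d^2+\zeta^2/4,&d\le\zeta/2,\\ \zeta d,&d\ge\zeta/2.\end{cases}$$

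**Lemma 5.1** *Let $\zeta\le\alpha^*/2$, $\rho=(1-\zeta)/2$ and $\|w-a/2\|\le H(w)$. Then:*

(i) *$r_1+r_2\le1$. Consequently $r_1,r_2\le(1+\zeta)/2$ and $\theta:=r_2/(1-r_1)\le1$.*

(ii) *If $\zeta\le2/3$, then $r_2\theta\le\rho$.*

(iii) *If $\zeta\le3/4$, then $r_2\theta^N\le\rho$, where $N=2^{15}-1$.*

*Proof* If $\zeta=0$, then $w=a/2$ and the claims are clear. Let $\zeta>0$, and put
$$\Phi(w)=\|w-a/2\|-H(w),\qquad\Lambda(w)=\|w-a/2\|^2-H(w)^2.$$
Since $H$ is $\zeta$-Lipschitz, $\Phi$ is strictly increasing along rays from $a/2$. Hence a closed bounded convex set containing $a/2$ contains $\{\Phi\le0\}$ as soon as $\Lambda\ge0$ on its boundary.

(i) The ellipsoid $r_1+r_2\le1$ contains $a/2$. On its boundary, write $r_1=(1+\zeta c)/2$ and $r_2=(1-\zeta c)/2$ with $|c|\le1$. Then $\langle w,a\rangle=(c+\zeta)/2$, and
$$4\|w-a/2\|^2=\zeta^2c^2+2(1-\zeta)(1-c),\qquad4d^2=1-\zeta^2+\zeta^2c^2.$$
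It follows that
$$\|w-a/2\|^2-\zeta^2d^2=\tfrac14(1-\zeta)(1-c)\big[2-\zeta^2(1+\zeta)(1+c)\big]. \tag{14}$$
As $\zeta^2(1+\zeta)\le1$, we get $\Lambda\ge0$ at the boundary points with $d\ge\zeta/2$.

If $d<\zeta/2$, then $c^2<2-\zeta^{-2}$. Since $\zeta<0.755$, this forces $\zeta^2>1/2$ and $|c|<1/2$. In this case
$$16\Lambda=8(1-\zeta)(1-c)-(1-\zeta^2c^2)^2>0.1. \tag{15}$$
Indeed, for $c\le0.4$ the expression is at least $1.96\cdot0.6-1$, and for $0.4<c<0.5$ it is at least $0.98-0.92^2$. This proves $r_1+r_2\le1$. The consequences follow from $|r_1-r_2|\le\zeta$.

(ii) Put $k=(1+\zeta)/2$. The set
$$\mathcal B=\Big\{w:\ r_2^2+\rho\Big(\frac{r_1^2}{2k}+\frac k2\Big)\le\rho\Big\}$$
is the ball with diameter $[ja,ka]$, where
$$j=\frac{(1+\zeta)(7\zeta-3)}{2(3+\zeta)}\le\frac{25}{66}.$$
In particular, it contains $a/2$. On its boundary, $\|w-a/2\|^2$ and $d^2$ are affine functions of $\langle w,a\rangle$. Also, $H^2$ is a convex function of $d^2$. Hence $\Lambda$ is a concave function of $\langle w,a\rangle$ there, and it suffices to check the points $ka$ and $ja$.

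We have $\Lambda(ka)=0$. Since $H\le d^2+\zeta^2/4$ everywhere,
$$\Phi(ja)\ge\frac12-j-\frac{j^2+(\zeta-j)^2}2=\frac{(1+\zeta)(27-27\zeta+5\zeta^2-37\zeta^3)}{4(3+\zeta)^2}.$$
The cubic is decreasing and equals $7/27$ at $\zeta=2/3$. Therefore $w\in\mathcal B$. As $r_1\le r_1^2/(2k)+k/2$, we obtain $r_2^2\le\rho(1-r_1)$.

(iii) By (ii), we may assume $2/3\le\zeta\le3/4$. On the boundary of the ellipsoid, (14) and (15) give $\Lambda\ge(1-c)/512$. There we also have $H\le\|\cdot-a/2\|\le1$, so $\Phi\ge(1-c)/1024$.

Choose a boundary point $w'$ with $w\in[a/2,w']$. Let $c$ be its parameter and $e=\|w'-w\|$. Since $\Phi$ is 2-Lipschitz and $\Phi(w)\le0$, we have $1-c\le2048e$. Thus, at $w$,
$$r_2\le\rho+\zeta(1-c)/2+e\le\rho+769e.$$
The concave function $1-r_1-r_2$ is at least $1/4$ at $a/2$ and vanishes at $w'$. Hence $e/4\le1-r_1-r_2\le1-\theta$ at $w$. Since $\rho\ge1/8$,
$$r_2\le\rho\,(1+N(1-\theta))\le\rho\,(2-\theta)^N.$$
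Multiply by $\theta^N$ and use $\theta(2-\theta)\le1$. □

**Theorem 5.1** *Let $X$ be a Hilbert space and $L,\eta>0$. Suppose that*
$$\|G(x_0)\|\le\eta,\qquad\|G'_x-G'_y\|\le L\|x-y\|\ \text{ on }D,\qquad h=L\eta\le\tfrac12,\qquad B_{2\eta}[x_0]\subset D.$$

(a) *If all $\alpha_n\in[0,\alpha^*]$, then (2) is well defined, remains in $B_{2\eta}[x_0]$ and converges to a solution $x^*$ of (1). Moreover,*
$$2L\|G'^{-1}_{x_n}\|^2\,\|G(x_n)\|\le(2h)^{2^n}. \tag{16}$$

(b) *If all $\alpha_n\in[0,3/2]$, then*
$$\|x^*-x_n\|\le2C\eta\,(2h)^{2^n-1}\prod_{k=0}^{n-1}\frac{2-\alpha_k}4 \tag{17}$$
*with an absolute constant $C$. If all $\alpha_n\in[0,4/3]$, one can take $C=1$.*

*Proof* (a) Starting with $\delta_0=1$ and $R_0=2\eta$, we construct numbers $\delta_n>0$ and $R_n\ge0$ such that $B_{R_n}[x_n]\subset B_{2\eta}[x_0]$ and
$$\|G'^{-1}_{x_n}\|\le1/\delta_n,\qquad\|G(x_n)\|\le\delta_nR_n/2,\qquad\lambda_n:=LR_n/\delta_n\le1.$$
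Suppose that this holds for $n$, and put $r=2\|y_n-x_n\|\le R_n$. If $r=0$, the process stays at the solution $x_n$, and all later estimates are trivial. Otherwise write $y_n=x_n+ra/2$ and $z_n=x_n+\zeta ra$, with $\|a\|=1$ and $\zeta=\alpha_n/2$. Since $L\zeta r<\delta_n$, the operator $G'_{z_n}$ is invertible.

For $\xi=x_n+rw$, we claim that
$$\|A_{z_n}(\xi)-A_{x_n}(\xi)\|\le Lr^2H(w). \tag{18}$$
This is a vector-valued counterpart of Wells' two-point inequality [14]. The closed ball with diameter $[x_n,z_n]$ lies in $D$. If $\xi$ belongs to it, comparing both linearizations with $G(\xi)$ gives the bound
$$\tfrac12Lr^2(r_1^2+r_2^2)=Lr^2(d^2+\zeta^2/4).$$
Otherwise, pass to the nearest point of that ball. As $A_{z_n}-A_{x_n}$ is $L\zeta r$-Lipschitz, we get the bound $Lr^2(\zeta^2/2+\zeta(d-\zeta/2))=Lr^2\zeta d$. This proves (18).

Now take $\xi=x_{n+1}$. The left side of (18) equals $\|G'_{x_n}(x_{n+1}-y_n)\|\ge\delta_nr\|w-a/2\|$. Since $Lr\le\delta_n$, Lemma 5.1 applies to $w$. Denote its quantities by $r_{1,n},r_{2,n},\theta_n$, and set
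$$\delta_{n+1}=\delta_n(1-r_{1,n}),\qquad R_{n+1}=\lambda_nR_n\,r_{2,n}\theta_n.$$
The Banach perturbation lemma gives $\|G'^{-1}_{x_{n+1}}\|\le1/\delta_{n+1}$. Furthermore,
$$\|G(x_{n+1})\|\le\tfrac12LR_n^2r_{2,n}^2=\tfrac12\delta_{n+1}R_{n+1},\qquad\lambda_{n+1}=\lambda_n^2\theta_n^2,$$
$$\|x_{n+1}-x_n\|+R_{n+1}\le R_n(r_{1,n}+r_{2,n})\le R_n.$$
This completes the induction and, as $\lambda_0=2h$, proves (16).

The balls $B_{R_n}[x_n]$ are nested and $R_{n+1}\le0.9R_n$. Their common point $x^*$ solves (1) and satisfies $\|x^*-x_n\|\le R_n$.

(b) The recursions for $\lambda_n$ and $R_n$ give
$$R_n=2\eta\,(2h)^{2^n-1}\prod_{k=0}^{n-1}r_{2,k}\,\theta_k^{\,2^{n-k}-1}.$$
By Lemma 5.1, the $k$th factor is at most $(2-\alpha_k)/4$ if $\alpha_k\le4/3$ or $n-k\ge15$. There are at most 14 other factors, each at most $1\le8\cdot(2-\alpha_k)/4$. Thus (17) holds with $C=8^{14}$, which we have not tried to reduce, and with $C=1$ if all $\alpha_k\le4/3$. □

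## 6 Numerical Examples

**Example 6.1** In $L^2[0,1]$, consider
$$x(s)=g(s)+\frac12\int_0^1x(t)^2\,dt,$$
with $x_0=0$. Here $L=1$, so Theorem 5.1 applies when $\|g\|\le1/2$. For $g\equiv1/2$, the solution is $x^*\equiv1$. With $\alpha_n\equiv\alpha$, the iterates are constant functions and $\|x^*-x_n\|=((2-\alpha)/4)^n$. Thus (17) holds with equality for $C=1$.

| $\alpha$ | Error after $n$ cycles | Cycles for error $\le10^{-12}$ |
|---|---|---|
| $1/2$ (as in [6]) | $(3/8)^n$ | 29 |
| $1$ (two Newton steps) | $4^{-n}$ | 20 |
| $4/3$ | $6^{-n}$ | 16 |
| $3/2$ | $8^{-n}$ | 14 |

**Example 6.2** Take Wang's majorant $f(t)=\eta-t+\gamma t^2/(1-\gamma t)$ at the critical value $\gamma\eta=3-2\sqrt2$. In the variable $\xi=\sqrt2(1-\gamma t)\in]1,\sqrt2]$, the function $f$ is a multiple of $(\xi-1)^2/\xi$, and $\nu$ becomes $\xi\mapsto2\xi/(\xi+1)$. In (9) we get
$$\frac{f(u)}{f(t)}=\frac1{2(\xi+1)},\qquad\frac{v-u}{v-t}=\frac2{3(\xi+1)}.$$
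Hence, in a $\kappa$-balanced space, Theorem 4.1 holds for all $\alpha_n\in[0,\,1+(3-2\sqrt2)/(3\kappa)]$.

**Example 6.3** *The number $\alpha^*$ is optimal for (16).* Let $\alpha^*<\alpha_0<2$ and $\zeta=\alpha_0/2$. Take $X=\mathbb C$, regarded as the Euclidean plane, and $a=1$.

The expression (14) is negative for $c<1$ close to 1. Moving outwards along a ray from $1/2$, we find a point $w$ with $r_1+r_2>1$ on the circle $|w-1/2|=\zeta|w-\zeta/2|$. This circle has the diameter $\big[\frac{1+\zeta^2}{2(1+\zeta)},\frac{1+\zeta}2\big]$, so $r_1<1$. Choose $|\omega|=1$ with $w-1/2=\omega\zeta(\bar w-\zeta/2)$, and put
$$F(x)=x-\tfrac12-\tfrac12\omega\bar x^2,\qquad x_0=0.$$
Then $L=1$, $h=1/2$, $z_0=\zeta$ and $x_1=w$. Moreover, $|F(x_1)|=r_2^2/2$ and $\|F'^{-1}_{x_1}\|=1/(1-r_1)$. For $n=1$, the left side of (16) is therefore $r_2^2/(1-r_1)^2>1$.

**Example 6.4** *Without balancedness, one over-relaxed step can cause a breakdown.* Let $\alpha_0>1$ be arbitrary, and let $\alpha_n=1$ for $n\ge1$. The following operator is suggested by the description of Newton iterates through the dimension of trees in [15].

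On $\mathbb R^M$ with the $\ell^1$ norm, put $\psi_k(\sigma)=\sigma^2/2-(\sigma-2^{-k})_+^2$ and
$$F_1(\xi)=\xi_1-\tfrac12,\qquad F_{k+1}(\xi)=\xi_{k+1}(1-\xi_1-\dots-\xi_k)-\psi_k(\xi_k).$$
Each $\psi_k'$ is 1-Lipschitz. Hence every column of $F'_\xi-F'_{\xi'}$ has norm at most $\|\xi-\xi'\|$. Since $F'_0=I$, (H1) and (H2) hold with $x_0=0$ and $f(t)=(1-t)^2/2$, on any open ball $D$ about 0 of radius larger than 1.

Consider the points
$$P_k(\varepsilon)=\big(2^{-1},\dots,2^{-(k-1)},(1+\varepsilon)2^{-k},0,\dots,0\big).$$
Then $z_0=P_1(\alpha_0-1)$. For $0<\varepsilon<1$ and $k<M$, the Jacobian at $P_k(\varepsilon)$ is lower triangular and invertible. A Newton step from this point keeps the first $k-1$ coordinates, changes the $k$th to $2^{-k}$, and leaves those after the $(k+1)$st equal to zero. With $\sigma=(1+\varepsilon)2^{-k}$, the new $(k+1)$st coordinate is
$$\frac{\psi_k(\sigma)-\varepsilon2^{-k}\psi_k'(\sigma)}{(1-\varepsilon)2^{-k}}=\frac{1+\varepsilon^2}{1-\varepsilon}\,2^{-(k+1)}.$$
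The step thus leads to $P_{k+1}(\varepsilon')$, where
$$\varepsilon'=\varepsilon\,\frac{1+\varepsilon}{1-\varepsilon}\ge\varepsilon+2\varepsilon^2.$$

For $M$ large enough, the process reaches some $P_k(\varepsilon)$ with $\varepsilon\ge1$ and $k<M$. If $\varepsilon=1$, the Jacobian there is singular. If $\varepsilon>1$, the point has norm larger than 1, so it lies outside $D$ when the radius of $D$ is close enough to 1.

## 7 Conclusions

Under the majorant condition (H1)–(H2), the estimates of [6, Theorem 4.2] extend to parameters larger than 1 exactly in balanced Banach spaces. In these spaces the S-iteration process can be given a smaller worst-case error than Newton's method, at the same cost and under the same criterion.

In Hilbert spaces, for Lipschitz derivatives, $\alpha^*=1.5097\ldots$ is the exact threshold for the preservation of Kantorovich's condition in the form (16). We have not determined whether convergence itself persists for parameters between $\alpha^*$ and 2.
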